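# ISSVD: Inflated Sparse Singular Value Decomposition and Low-Degree Limits for Matrices of Diverging Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the denoising of a $p\times n$ matrix, $p\asymp n$, whose rank $r$ may diverge and whose singular vectors each have at most $w$ non-zero entries, on supports that may overlap arbitrarily. We assume that $r,w\le n^{1-\epsilon}$ and that the noise is Gaussian of unknown level. The singular values are comparable to the norm of the noise and stay away from the spectral threshold. The singular vectors need only be orthonormal up to a tolerance $1/\log n$.

When $rw\le n^{3/2-\epsilon}$, a polynomial-time algorithm, ISSVD, recovers the part of the signal above the spectral threshold with vanishing mean squared error per component. When $rw\ge n^{3/2+\epsilon}$, no polynomial estimator of degree $n^\delta$, for some $\delta>0$, asymptotically improves on the worst-case risk of singular value shrinkage, although exhaustive search is consistent. Together with a bound for weak signals, this gives an exact three-phase formula for the risk, attained in polynomial time and not improvable at low degree. The upper bounds cover exactly orthonormal vectors, while the lower bounds use the tolerance. A variant of ISSVD handles heteroskedastic noise with finitely many moments, provided that the rank is known and the singular values exceed a constant multiple of the norm of the noise.

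**Keywords:** Matrix denoising, sparse singular vectors, diverging rank, random matrix theory, low-degree polynomials.

## 1. Introduction

Many data matrices are superpositions of patterns, each involving a small share of the rows and columns. A standard model is

$$\tilde S=S+Z,\qquad S=\sum_{k=1}^r d_ku_kv_k^{\mathrm T}\in\mathbb R^{p\times n},\tag{1}$$

where each $u_k$ and $v_k$ has at most $w$ non-zero entries and the entries of $Z$ have variance $\sigma^2/n$. We work in the high dimensional regime

$$\tau\le c:=p/n\le\tau^{-1}.\tag{2}$$

A signal $d_k$ produces an outlying singular value when $d_k>\sigma c^{1/4}$, but the corresponding singular vectors of $\tilde S$ remain inconsistent [3]. Optimal shrinkage [4,5] therefore makes a constant error on every component.

For bounded $r$ and $w$, Ding, Chen, Zou and Zhang [1], building on [2], use sparsity to remove this error. Their adaptive sparse SVD (ASSVD) loses only the signals below the threshold. They report good performance for much less sparse signals, and they leave diverging rank and heteroskedastic noise open. This raises the question of how far sparsity can improve on shrinkage when both $r$ and $w$ grow.

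Two existing approaches give partial answers. Entrywise thresholding works for $w\ll\sqrt n$; see, for instance, [7]. Methods based on a common support [6] need the union of the supports to be small, which in the worst case means $rw\ll n$. Outside these ranges $S$ can be a dense matrix, and repeated singular values can conceal its sparse basis. Sparsity of individual vectors was studied for principal subspaces in [8], without computational constraints.

We show that the transition occurs at $rw=n^{3/2}$. Let $R_{\rm weak}$ be the energy of the signals below the threshold, and let $R_{\rm shr}$ be the risk of optimal shrinkage; both are defined in (5). Set

$$R^*=\begin{cases}0,& w\le n^{1/2-\epsilon}&\text{(regime I)},\\ R_{\rm weak},& w\ge n^{1/2+\epsilon},\ rw\le n^{3/2-\epsilon}&\text{(regime II)},\\ R_{\rm shr},& rw\ge n^{3/2+\epsilon}&\text{(regime III)}.\end{cases}\tag{3}$$

Our contributions are as follows. The first two concern Gaussian noise and nearly orthonormal sparse vectors, as specified in Section 2.1.

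- We propose the inflated sparse SVD (ISSVD), which has risk $R_{\rm weak}+o(r)$ throughout regime II. It needs neither random supports nor gaps between singular values, and it does not use $\sigma$, $r$ or $w$.
- We prove that polynomials of degree $n^\delta$ have worst-case risk at least $R^*-o(r)$. In regime III they thus gain nothing from sparsity, even in the leading constant.
- We obtain consistency for $rw\le n^{3/2-\epsilon}$ under an unknown variance profile and finitely many moments, when $r$ is known and $\min_k d_k\ge27\|Z\|$.

The exponent $3/2$ has precedents. It is the threshold for finding one sparse vector planted in a random subspace [10]. Diakonikolas, Hopkins, Pensia and Tiegel [11] certify sparse singular values of a random matrix up to the same exponent, and our Lemma 6 is a certificate of their type. For dense sources, the corresponding threshold in independent component analysis appears in [12]. The barrier $w=\sqrt n$ for a single weak spike is familiar from sparse PCA [9].

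These results do not give the risk in (1), where all directions are sparse and a lower bound must allow for the information that the spectrum does reveal. Semerjian [13] conjectured that spectral denoisers are optimal at fixed degree for independent factors of rank proportional to $n$; see also [14]. Our result in regime III is an analogue for sparse factors, sublinear rank and growing degree. We use the low-degree estimation framework of [15,16]. Its bounds are unconditional for polynomials, but they are only evidence about general efficient algorithms.

Section 2 describes the model and the algorithm, and Section 3 compares it with other methods. Section 4 contains the theorems, and Section 5 concludes. Two technical lemmas are proved in the Appendix.

## 2. Adaptive matrix denoising at diverging rank

We write $\|\cdot\|$ for the operator norm, $s_k(\cdot)$ for the $k$-th singular value and $|\cdot|$ for the Euclidean norm. For a random variable, $\|f\|_2^2=\mathbb Ef^2$. The letter $C$ denotes constants that do not depend on $n$.

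### 2.1 Main assumptions

**Definition 1.** Given $D=\mathrm{diag}(d_1,\dots,d_r)$ and $w$, let $\mathcal S$ be the set of matrices $S=UDV^{\mathrm T}$ such that every column of $U$ and $V$ has at most $w$ non-zero entries and

$$\|U^{\mathrm T}U-I\|\le1/\log n,\qquad\|V^{\mathrm T}V-I\|\le1/\log n.\tag{4}$$

**Assumption 2.** Fix small constants $\tau,\kappa>0$ and $0<\epsilon\le1/4$. We assume that (2) holds, that $r,w\le n^{1-\epsilon}$, and that $\sigma$ and all $d_k$ lie in $[\tau,\tau^{-1}]$. The entries of $Z$ are independent $N(0,\sigma^2/n)$. Each $d_k$ is either *strong*, meaning $d_k/\sigma\ge c^{1/4}+\kappa$, or *weak*, meaning $d_k/\sigma\le c^{1/4}-\kappa$.

For $d>c^{1/4}$, define

$$\theta(d)=\frac{(d^2+1)(d^2+c)}{d^2},\qquad a_1(d)=\frac{d^4-c}{d^2(d^2+c)},\qquad a_2(d)=\frac{d^4-c}{d^2(d^2+1)}.$$

Put $a=a_1a_2$, and $a(d)=0$ for $d\le c^{1/4}$. Suppose that $r=1$, $\sigma=1$ and $d>c^{1/4}$. By [3], $s_1(\tilde S)^2$ tends to $\theta(d)$, and the squared overlaps of the leading left and right singular vectors with the true ones tend to $a_1(d)$ and $a_2(d)$. If $d\le c^{1/4}$, then $s_1(\tilde S)$ tends to $1+\sqrt c$. The quantities in (3) are

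$$R_{\rm weak}=\sum_{d_k\text{ weak}}d_k^2,\qquad R_{\rm shr}=\sum_{k=1}^rd_k^2\big(1-a(d_k/\sigma)\big).\tag{5}$$

### 2.2 Inflated sparse singular value decomposition (ISSVD)

We first define a penalty. Consider positive semidefinite block matrices $\Gamma=(\Gamma_{ij})_{0\le i,j\le p}$ whose $n\times n$ blocks satisfy

$$\Gamma_{ij}=\Gamma_{ij}^{\mathrm T},\qquad\Gamma_{0i}=\Gamma_{ii},\qquad\sum_{i\ge1}\operatorname{tr}\Gamma_{ii}\le w\operatorname{tr}\Gamma_{00}.$$

For a matrix $A$ with rows $A_i$, minimize over such $\Gamma$ and over $t\in\mathbb R^p$ to define

$$\|A\|_{(w)}=\min\left\{\frac12\Big(\operatorname{tr}\Gamma_{00}+\sum_it_i\Big):\ \begin{pmatrix}t_i&A_i^{\mathrm T}\\A_i&\Gamma_{ii}\end{pmatrix}\succeq0\text{ for }1\le i\le p\right\}.$$

Let $\Phi_w(A)=\|A\|_{(w)}+\|A^{\mathrm T}\|_{(w)}$. This function is even, positively homogeneous and subadditive.

Suppose that $u$ has at most $w$ non-zero entries. Let $z$ be the indicator of its support and put $z_0=1$. Taking $\Gamma_{ij}=z_iz_jvv^{\mathrm T}$ and $t_i=u_i^2$ gives $\|uv^{\mathrm T}\|_{(w)}\le(|u|^2+|v|^2)/2$. Hence, for $U,V$ as in Definition 1, diagonal $H$ and $\bar w\ge w$,

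$$\Phi_{\bar w}(UHV^{\mathrm T})\le4r\|H\|.\tag{6}$$

Fix a smooth nondecreasing function $\chi$ of $d-c^{1/4}$ that equals $0$ for $d\le c^{1/4}+\kappa/2$ and $1$ for $d\ge c^{1/4}+\kappa$. We write it as $\chi(d)$.

**Algorithm 1** ISSVD

**Require:** Data matrix $\tilde S$ and margin $\kappa$.
**Ensure:** Estimate of $S$.

1. Set $\hat\sigma=\|\tilde S\|_F/\sqrt p$ and compute the SVD $\tilde S/\hat\sigma=\sum_is_i\tilde u_i\tilde v_i^{\mathrm T}$.
2. Let $q$ be the number of $i$ with $s_i^2>\theta(c^{1/4}+\kappa/2)$. For $i\le q$, set $\hat d_i=\theta^{-1}(s_i^2)$.
3. Inflate the outliers:
$$X=\sum_{i\le q}\frac{\chi(\hat d_i)\,\hat d_i}{\sqrt{a(\hat d_i)}}\,\tilde u_i\tilde v_i^{\mathrm T}.$$
4. With $\bar w$ and $\lambda$ from (7), return $\hat S=\hat\sigma\,\mathsf P(X)$, where
$$\mathsf P(X)=\arg\min_A\ \tfrac12\|X-A\|_F^2+\lambda\Phi_{\bar w}(A).$$

**Remark 3.** Inflation makes $X$ contain the strong signal with coefficient one. The rest of $X$ is as large as the signal, but it has rank $O(r)$, whereas $Z$ has full rank. This reduction in rank is what allows Step 4 to pass the barrier $w=\sqrt n$. Step 4 is a semidefinite program of polynomial size, and solving it to accuracy $1/n$ suffices.

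### 2.3 Choice of parameters

We do not estimate $w$. Instead, we use the largest sparsity that our analysis permits for the observed number of outliers:

$$\bar w=\frac{n^{3/2}}{(q+\sqrt n)\log^5n},\qquad\lambda=(\log n)^{-1/5}.\tag{7}$$

## 3. Comparison with other algorithms

Table 1 evaluates (3) for square matrices with $\sigma=1$ and all $d_k=d$. The entries are limits, not simulation results. The risk of shrinkage is given by the last column in all three regimes.

**Table 1.** The risk per component, $R^*/r$.

| $d$ | Regime I | Regime II | Regime III |
|---|---|---|---|
| 0.8 | 0 | 0.64 | 0.64 |
| 1.25 | 0 | 0 | 1.36 |
| 2 | 0 | 0 | 1.75 |

For example, take $d=2$, $w=n^{0.8}$ and $r=n^{0.6}$, with random supports. A typical row belongs to $n^{0.4}$ supports, so there is no common support for the method of [6] to select. The entries of $S$ are far below those of the noise, so entrywise thresholding cannot isolate them. Nevertheless, ISSVD has risk $o(r)$. If the rank rises to $n^{0.8}$, every polynomial of degree $n^\delta$ has worst-case risk at least $(1.75-o(1))r$.

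## 4. Theoretical properties

Our main result is the following.

**Theorem 4.** Suppose that Assumption 2 holds and that $(r,w)$ lies in one of the regimes in (3).

(a) In each regime there is a polynomial-time estimator, not using $\sigma,r,w$ or $D$, with
$$\sup_{S\in\mathcal S}\mathbb E\|\hat S-S\|_F^2\le R^*+o(r).$$

(b) There is $\delta=\delta(\epsilon,\tau)>0$ such that every estimator $f$ whose entries are polynomials of degree at most $n^\delta$ in $\tilde S$ satisfies
$$\sup_{S\in\mathcal S}\mathbb E\|f(\tilde S)-S\|_F^2\ge R^*-o(r).$$
The coefficients of $f$ may depend on $\sigma,r,w$ and $D$.

(c) Least squares over $\mathcal S$ has worst-case risk $o(r)$ in all three regimes.

By scaling, we take $\sigma=1$ in the proofs. By passing to subsequences, we may assume that $p/n$ converges, and we also write $c$ for its limit.

### 4.1 Convergence of singular values and vectors of $\tilde S$

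For a function $g$ with $g(0)=0$, let $g(A)$ be obtained by applying $g$ to the singular values of $A$. Let $P_U$ and $P_V$ project onto the column and row spaces of $S$.

**Lemma 5.** Let $\|S\|\le C$ and $\operatorname{rank}S=r=o(n)$. Let $g$ be continuous and vanish on a neighborhood of $[0,1+\sqrt c]$. Put $\bar g(d)=g(\sqrt{\theta(d)})$ for $d>c^{1/4}$, put $\bar g(d)=0$ otherwise, and let $h=\bar g\sqrt a$. Then
$$\|P_Ug(\tilde S)P_V-h(S)\|_F^2=o_{\mathbb P}(r).$$
If $g$ is continuously differentiable, then also $\|g(\tilde S)\|_F^2=\|\bar g(S)\|_F^2+o_{\mathbb P}(r)$.

*Proof.* Let $S=U_0D_0V_0^{\mathrm T}$ be an exact SVD. Put $W=\mathrm{diag}(U_0,V_0)$ and $\mathcal H(A)=\left(\begin{smallmatrix}0&A\\A^{\mathrm T}&0\end{smallmatrix}\right)$. For $\operatorname{Im}z>0$, let
$$R=W^{\mathrm T}(z-\mathcal H(\tilde S))^{-1}W,\qquad R_0=W^{\mathrm T}(z-\mathcal H(Z))^{-1}W.$$

By rotation invariance, $R_0$ is distributed as a submatrix of $(z-\mathcal H(Z))^{-1}$. By the entrywise Marchenko–Pastur law [17], its diagonal entries converge to Stieltjes transforms $m_1(z)$ and $m_2(z)$ of probability measures. Its other entries have second moment $O(1/n)$, by exchangeability and the bound $1/\operatorname{Im}z$ on the resolvent. Thus $\mathbb E\|R_0-\mathsf m\|_F^2=o(r)$, where $\mathsf m=\mathrm{diag}(m_1I,m_2I)$.

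We have $R=R_0+R_0\mathcal H(D_0)R$ and $\operatorname{Im}(1/m_i)\ge\operatorname{Im}z$. It follows that
$$\|R-(\mathsf m^{-1}-\mathcal H(D_0))^{-1}\|_F^2=o_{\mathbb P}(r).$$
The deterministic matrix is a direct sum of $2\times2$ blocks, one for each singular value. Each block is the limit of $R$ in the rank-one model with that singular value.

Linear combinations of the functions $(z-x)^{-1}$, $z\notin\mathbb R$, are dense in $C_0(\mathbb R)$, and $\|\tilde S\|\le C$ with high probability. Approximating the odd extension of $g$, we see that $U_0^{\mathrm T}g(\tilde S)V_0$ is within $o_{\mathbb P}(\sqrt r)$ of the diagonal matrix of rank-one limits. By [3], this matrix is $h(D_0)$. Here the product of the two overlaps is positive because an outlier exceeds $\|Z\|$.

For the second claim, integrate
$$\frac{d}{dt}\|g(Z+tS)\|_F^2=\langle(g^2)'(Z+tS),S\rangle$$
over $[0,1]$ and apply the first claim to $(g^2)'$. Up to $o_{\mathbb P}(r)$, the result is a fixed function summed over the singular values of $S$. The case $r=1$ identifies this function as $\bar g^2$. ∎

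### 4.2 Convergence of the estimator $\hat S$

The next lemma shows that low-rank noise is small in the norm dual to our penalty. It is proved in the Appendix.

**Lemma 6.** Let $1\le q,w\le n$, and let $G\in\mathbb R^{p\times q}$ have independent rows $g_i$. Suppose that $\|\mathbb Eg_ig_i^{\mathrm T}\|\le C$ and that $\operatorname{Var}(g_i^{\mathrm T}Ag_i)\le C\|A\|_F^2$ for all $A$. Put
$$\Lambda=\max\Big\{1,\ \frac{\|G\|^2}n,\ \max_i\frac{|g_i|^2}q,\ \max_{i\ne j}\frac{\langle g_i,g_j\rangle^2}q\Big\}.$$
There is a random variable $\xi\ge0$ such that $n^{-1/2}\langle GB,A\rangle\le\xi\|B\|\,\|A\|_{(w)}$ simultaneously for all $A$ and $B$, and
$$\mathbb E\xi^4\le C\Big(\frac wn+\frac{(w+\sqrt n)\,q\log n}{n^{3/2}}\,\mathbb E\Lambda^3\Big).$$

We also use the standard inequality for atomic norm denoising [18]. If $\langle N,A\rangle\le\lambda\Phi_{\bar w}(A)$ for all $A$, then

$$\|\mathsf P(A_0+N+E)-A_0\|_F\le2\sqrt{\lambda\Phi_{\bar w}(A_0)}+\|E\|_F.\tag{8}$$

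For $E=0$, this follows by comparing the objective at the minimizer and at $A_0$. The general case follows because the proximal map $\mathsf P$ is 1-Lipschitz.

**Theorem 7.** Suppose that Assumption 2 holds and $w(r+\sqrt n)\le n^{3/2}/\log^5n$. Let $S_o=\sum_{d_k\text{ strong}}d_ku_kv_k^{\mathrm T}$. Then, uniformly over $S\in\mathcal S$, ISSVD satisfies
$$\mathbb E\|\hat S-S_o\|_F^2=o(r),\qquad\mathbb E\|\hat S-S\|_F^2=R_{\rm weak}+o(r).$$

*Proof.* Take any sequence $S\in\mathcal S$. Since $\|S\|_F^2=o(n)$, we have $\hat\sigma\to1$. Weyl's inequality and Gaussian concentration give $q\le r$ and $\|X\|\le C$, except with exponentially small probability. On this event $\bar w\ge w$. Write
$$X=P_UXP_V+N_1+N_2,\qquad N_1=P_U^\perp X,\qquad N_2=P_UXP_V^\perp.$$

Choose $g$ in Lemma 5 so that $h(d)=d\chi(d)$. By uniform continuity, $\|X-g(\tilde S)\|_F=o_{\mathbb P}(\sqrt r)$. Replacing $U$ and $V$ by their polar factors changes $S$ and $S_o$ by $o(\sqrt r)$ in Frobenius norm. A Lipschitz function acts on singular values as a Lipschitz map in that norm, so $\|h(S)-S_o\|_F=o(\sqrt r)$. Therefore
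$$\|P_UXP_V-S_o\|_F=o_{\mathbb P}(\sqrt r).$$

Let $O$ be an independent Haar orthogonal transformation of the range of $P_U^\perp$, acting as the identity on the range of $P_U$. Since $O\tilde S$ has the law of $\tilde S$, the pair $(q,N_1)$ has the law of $(q,ON_1)$.

Given $\tilde S$, the matrix $ON_1$ is a uniformly random orthonormal $q$-frame in the range of $P_U^\perp$, multiplied by a matrix of norm at most $C$. Such a frame can be written as $P_U^\perp G(G^{\mathrm T}P_U^\perp G)^{-1/2}$, with $G$ a standard Gaussian $p\times q$ matrix. Hence
$$ON_1=n^{-1/2}GB-n^{-1/2}P_UGB,$$
where $\|B\|\le C$ with high probability.

The second term has squared Frobenius norm $O_{\mathbb P}(r^2/n)=o_{\mathbb P}(r)$. For the first, Gaussian tail bounds give $\mathbb E\Lambda^3\le C\log^3n$. Lemma 6 with $\bar w$ then gives $\mathbb E\xi^4\le C/\log n=o(\lambda^4)$. The same argument applies to $N_2^{\mathrm T}$.

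Thus, with high probability, $X=S_o+N+E$ with $N$ as in (8) and $\|E\|_F=o(\sqrt r)$. By (6) and (8), $\|\hat S-S_o\|_F^2=o_{\mathbb P}(r)$. The bound $\|\hat S\|_F\le C\sqrt q\,\|\tilde S\|$ gives uniform integrability after division by $r$. Finally, (4) implies $\|S-S_o\|_F^2=R_{\rm weak}+o(r)$. ∎

*Proof of Theorem 4(a) and (c).* Regime II is covered by Theorem 7.

In regime I, $S$ has at most $rw^2$ non-zero entries. Hard thresholding at $C\hat\sigma\sqrt{\log n/n}$ therefore has risk $O(rw^2\log n/n)=o(r)$.

In regime III, use the shrinkage estimator $\hat\sigma\sum_{i\le q}\chi(\hat d_i)\hat d_i\sqrt{a(\hat d_i)}\,\tilde u_i\tilde v_i^{\mathrm T}$. By Lemma 5, its squared norm and its inner product with $S$ both equal $\sum_kd_k^2a(d_k)+o_{\mathbb P}(r)$. With uniform integrability as above, its risk is $R_{\rm shr}+o(r)$.

For (c), the least squares estimator satisfies
$$\|\hat S-S\|_F^2\le2\langle Z,\hat S-S\rangle\le Cr\max_{|I|,|J|\le w}\|Z_{I\times J}\|.$$
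By a union bound, the maximum has expectation $O(\sqrt{w\log n/n})=o(1)$. ∎

### 4.3 Heteroskedastic noise

For somewhat stronger signals, a contraction argument replaces rotation invariance. The iteration uses the tangent space projection of Riemannian low-rank methods [19].

**Theorem 8.** Suppose that (2) holds, $S\in\mathcal S$, $d_k\in[\tau,\tau^{-1}]$, $r,w\le n^{1-\epsilon}$ and $rw\le n^{3/2-\epsilon}$. Let the entries $z_{ij}$ be independent and centered, not necessarily identically distributed, with $\mathbb E|\sqrt nz_{ij}|^{24/\epsilon}\le C$. Suppose that $27\|Z\|\le\min_kd_k$ with probability tending to one. Then a polynomial-time estimator using only $\tilde S$, $r$ and $\epsilon$ satisfies $\|\hat S-S\|_F^2=o_{\mathbb P}(r)$.

*Proof.* Define $\mathsf P$ with $\bar w=\min\{n^{1-\epsilon},n^{3/2-\epsilon}/r\}$ and $\lambda$ from (7). Let $\nu=s_r(\tilde S)/25$, and let $\Pi$ be the Frobenius projection onto $\mathcal K=\{A:\|A-\tilde S\|\le\nu\}$. Starting from $A_0=\tilde S$, iterate
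$$A_{t+1}=\Pi\,\mathsf P\big(\tilde S-P_t^\perp\tilde SQ_t^\perp\big),$$
where $P_t$ and $Q_t$ project onto the leading $r$ left and right singular vectors of $A_t$. With high probability, $\|Z\|\le\nu\le s_r(S)/24$, and in particular $S\in\mathcal K$.

The best rank-$r$ approximation of $A_t$ is within $2\|A_t-S\|_F$ of $S$. Hence
$$\|P_t-P_U\|_F\le\frac{\sqrt2\,\|P_t^\perp S\|_F}{s_r(S)}\le\frac{3\|A_t-S\|_F}{s_r(S)},$$
and likewise for $Q_t$. Also $\|P_U^\perp\tilde S\|\le\nu$ and $\|\tilde SQ_t^\perp\|\le\nu+s_{r+1}(A_t)\le3\nu$. Consequently,
$$\|P_t^\perp\tilde SQ_t^\perp-P_U^\perp\tilde SP_V^\perp\|_F\le\tfrac12\|A_t-S\|_F.$$

Next,
$$\tilde S-P_U^\perp\tilde SP_V^\perp=S+(P_UZ+ZP_V)-P_UZP_V,$$
and $\mathbb E\|P_UZP_V\|_F^2\le Cr^2/n$.

Apply Lemma 6 to $G=\sqrt nZV_0$, where the columns of $V_0$ are an orthonormal basis of the row space of $S$. The variance condition follows from independence and bounded fourth moments. By the Marcinkiewicz–Zygmund inequality, $|g_i|$ and $\langle g_i,g_j\rangle$, $i\ne j$, have $L^{24/\epsilon}$ norms $O(\sqrt r)$. Symmetrization and the noncommutative Khintchine inequality give $\mathbb E\|Z\|^6\le Cn^{\epsilon/4}\log^3n$. Thus $\mathbb E\Lambda^3\le Cn^{\epsilon/2}$ and $\xi=o_{\mathbb P}(\lambda)$.

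The same holds for the transpose, so (8) applies with $N=P_UZ+ZP_V$. We obtain
$$\|A_{t+1}-S\|_F\le\tfrac12\|A_t-S\|_F+o_{\mathbb P}(\sqrt r),$$
with a last term that does not depend on $t$. Since $\|A_0-S\|_F=O_{\mathbb P}(\sqrt n)$, it suffices to take $\lceil\log_2n\rceil$ steps. ∎

### 4.4 Lower bounds for polynomial estimators

We now prove Theorem 4(b), which is trivial in regime I. In the other regimes $w\ge n^{1/2+\epsilon}$. Put $\Delta=\lceil n^\delta\rceil$. We regard the rows and columns as the vertices of a complete bipartite graph, and from now on $u,v$ denote vertices.

Let $\rho=w/(2\max\{p,n\})$. Let $\mu$ be the law of a variable that is zero with probability $1-\rho$ and otherwise uniform on $[-\sqrt{3/\rho},\sqrt{3/\rho}]$. This law is symmetric and has variance one.

The key fact is that, when $\rho^2m^2\gg n$, sparse vectors of length $m$ obey Gaussian integration by parts against every rotation-invariant polynomial of low degree. It is proved in the Appendix.

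**Lemma 9.** For each vertex $v$, let $x_v\in\mathbb R^m$ have entries of law $\mu$, all entries being independent. Suppose that $m\le n$ and $\Omega:=\rho^2m^2/n\ge n^\epsilon$. Let $F$ be a polynomial of degree at most $\Delta$ in the inner products of these vectors. If $\delta$ is small enough and $n$ is large, then for $u\ne v$,
$$\big|\mathbb E[F\langle x_u,x_v\rangle]-\mathbb E\langle x_u,\nabla_{x_v}F\rangle\big|\le n^{-\epsilon/4}\sqrt m\,\|F\|_2.$$

*Proof of Theorem 4(b).*

**Step 1: reduction to a prior.** Round each $d_k$ to the nearest multiple $\bar d_k$ of $\log^{-2}n$. Take independent $x_{vk}\sim\mu$ and set
$$S_{ij}=(pn)^{-1/2}\sum_k\bar d_kx_{ik}x_{jk}.$$
Thus $S=UDV^{\mathrm T}$, with $U_{ik}=(\bar d_k/d_k)x_{ik}/\sqrt p$ and $V_{jk}=x_{jk}/\sqrt n$.

By Bernstein's inequality, except with probability $\exp(-n^{1/4}/C)$, each column has at most $w$ non-zero entries and each row at most $2\rho r+n^{1/4}$. In that case $\sum_kx_{vk}^2\le Cn^{1-\epsilon}$ for every $v$. The matrix Bernstein inequality, applied to the rows truncated at this level, then gives (4). Altogether,
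$$\mathbb P(S\notin\mathcal S)\le\exp(-n^{\epsilon/2}).$$

By expansion in Legendre polynomials, a polynomial $\varphi$ of degree at most $2\Delta$ is bounded on the support of $\mu$ by $(2\Delta+1)\rho^{-1/2}\|\varphi\|_{L^2(\mu)}$. For fixed $Z$, each entry of $f(\tilde S)-S$ has degree at most $2\Delta$ in $x$. Expand it in the orthonormal product basis, which has $n^{O(\Delta)}$ elements of that degree. This shows that the risk $\mathcal L(x)=\mathbb E_Z\|f(\tilde S)-S\|_F^2$ satisfies $\sup\mathcal L\le n^{C\Delta}\mathbb E\mathcal L$.

For $\delta<\epsilon/2$, the event $S\notin\mathcal S$ therefore contributes $o(\mathbb E\mathcal L)$ to $\mathbb E\mathcal L$. It suffices to prove $\mathbb E\mathcal L\ge R^*-o(r)$. We fix an entry $(i,j)$, write $f$ for the corresponding polynomial, and put $G=\sqrt nZ$.

**Step 2: regime II.** Condition on the strong components and subtract their contribution from $f$. We claim that every weak $k$ satisfies

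$$|\mathbb E[fx_{ik}x_{jk}]|\le Cn^{-1/2}\|f\|_2.\tag{9}$$

We follow the dual certificate method of Sohn and Wein [16]. Condition also on the other weak components and drop the index $k$. Then $f$ is a polynomial in $Y_{uv}=\gamma x_ux_v+G_{uv}$, where $\gamma=\bar d_k/\sqrt p$.

Let $h_\alpha$ be the normalized Hermite polynomials, indexed by multigraphs $\alpha$. Let $\mathcal A$ be the set of connected multigraphs with at most $\Delta$ edges whose vertices of odd degree are exactly $i$ and $j$. Define
$$T=\sum_{\alpha\in\mathcal A}c_\alpha h_\alpha(G)\prod_{v\in V(\alpha)}\frac{\mathbf 1\{x_v=0\}}{1-\rho},\qquad c_\alpha=\mathbb E[x_ix_jh_\alpha(Y)].$$
If $|\beta|\le\Delta$, then $\mathbb E[Th_\beta(Y)]=\mathbb E[x_ix_jh_\beta(Y)]$. Indeed, both sides equal $c_\alpha\mathbb Eh_{\beta-\alpha}(Y)$ if $\beta$ has a connected component $\alpha\in\mathcal A$, and both vanish otherwise. So it is enough to bound
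$$\mathbb ET^2=\sum_{\alpha\in\mathcal A}c_\alpha^2(1-\rho)^{-|V(\alpha)|}.$$

Each $\alpha\in\mathcal A$ is traversed by an Euler trail from $i$ to $j$, of odd length $2l+1$. Since $x_v^2\le3/\rho$, we have $|c_\alpha|\le\gamma^{2l+1}(3/\rho)^{2l+2-|V(\alpha)|}$. Each interior vertex of the trail is either new or one of at most $2\Delta$ vertices already used. Therefore
$$\mathbb ET^2\le\frac{\gamma^2}{(1-\rho)^2}\sum_{l\ge0}\left[\frac{\gamma^4(p+18\Delta\rho^{-2})(n+18\Delta\rho^{-2})}{(1-\rho)^2}\right]^l.$$
The bracket equals $d_k^4/c+o(1)$, which is bounded away from one from below. This proves (9).

By (9), the correlation of $f$ with the weak part of $S_{ij}$ is at most $Crn^{-3/2}\|f\|_2$. Minimizing over $\|f\|_2$ and summing over the entries gives
$$\mathbb E\mathcal L\ge\sum_{d_k\text{ weak}}\bar d_k^2-Cr^2/n=R_{\rm weak}-o(r).$$

**Step 3: a recursion in regime III.** Group the components by the value of $\bar d_k$. There are $O(\log^2n)$ groups. Those with fewer than $r/\log^3n$ members contain $o(r)$ components in total. We condition on them and subtract their contribution from $f$ and $S$.

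Consider a remaining group, with size $m$, value $d$ and vectors $x_v\in\mathbb R^m$. It satisfies $\Omega\ge n^\epsilon$. Put $\gamma=d/\sqrt p$.

Consider pairs $\omega$ of vertex-disjoint self-avoiding paths, one of length $k$ starting at $i$ and one of length $l$ starting at $j$. Let $N_{kl}$ be their number. For such a pair, let $v$ and $u$ be the respective endpoints, and let $G_\omega$ be the product of $G$ over its edges. Define
$$W_{kl}=\frac1{\sqrt{mN_{kl}}}\sum_\omega G_\omega\langle x_u,x_v\rangle,\qquad c_{kl}=\mathbb E[fW_{kl}].$$
The edge set determines $\omega$, so the $W_{kl}$ are orthonormal, also across different groups. We claim that, for bounded $k$ and $l$,

$$c_{kl}=\beta_kc_{k+1,l}+O(n^{-\epsilon/4}\|f\|_2),\qquad\beta_k=\begin{cases}d/\sqrt c,&k\text{ even},\\d,&k\text{ odd}.\end{cases}\tag{10}$$

Let $F_\omega$ be the conditional expectation of $fG_\omega$ given the vectors of this group. Bessel's inequality gives $\sum_\omega\|F_\omega\|_2^2\le\|f\|_2^2$. Apply Lemma 9 to each $F_\omega$, and use the chain rule $\nabla_{x_v}f=\gamma\sum_{v'}x_{v'}\,\partial f/\partial G_{vv'}$. By Cauchy–Schwarz,
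$$c_{kl}=\frac\gamma{\sqrt{mN_{kl}}}\sum_{\omega,v'}\mathbb E\Big[\frac{\partial f}{\partial G_{vv'}}G_\omega\langle x_u,x_{v'}\rangle\Big]+O(n^{-\epsilon/4}\|f\|_2).$$
Gaussian integration by parts replaces $G_\omega\,\partial f/\partial G_{vv'}$ by $f$ times the monic Hermite polynomial of the multigraph $\omega+vv'$.

The terms in which $v'$ is a new vertex sum to $\gamma\sqrt{N_{k+1,l}/N_{kl}}\,c_{k+1,l}$, and this coefficient is $\beta_k+O(1/n)$. There are $O(N_{kl})$ other terms, and each Hermite polynomial occurs among them $O(1)$ times. Since $\mathbb E\langle x_u,x_{v'}\rangle^2\le m^2+3m/\rho\le4m^2$, they contribute $O(\sqrt{m/n}\,\|f\|_2)$. This proves (10). The same relation holds in $l$, with coefficients $\beta_l'$ obtained by exchanging the two cases.

**Step 4: the risk in regime III.** Put $b_k=\prod_{s<k}\beta_s^{-1}$ and $b'_l=\prod_{s<l}(\beta'_s)^{-1}$. By (10),
$$c_{kl}=b_kb'_lc_{00}+O(n^{-\epsilon/4}\|f\|_2).$$
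For a strong group,
$$\sum_{k\ge0}b_k^2=\frac{1+c/d^2}{1-c/d^4}=\frac1{a_1(d)},\qquad\sum_{l\ge0}b_l'^2=\frac{1+1/d^2}{1-c/d^4}=\frac1{a_2(d)}.$$
For a weak group both series diverge. Hence $\Sigma_M=\sum_{k,l\le M}b_k^2b_l'^2$ satisfies $1/\Sigma_M\to a(d)$ as $M\to\infty$, uniformly over the groups.

Fix $M$. Bessel's inequality for the $W_{kl}$ gives
$$\sum_{\rm groups}\Sigma_Mc_{00}^2\le(1+o(1))\|f\|_2^2.$$
Since $S_{ij}=\sum_{\rm groups}d\sqrt{m/(pn)}\,W_{00}$, Cauchy–Schwarz yields
$$\mathbb E(f-S_{ij})^2\ge\mathbb ES_{ij}^2-\frac{(\mathbb E[fS_{ij}])^2}{\|f\|_2^2}\ge\frac1{pn}\sum_{\rm groups}md^2\Big(1-\frac{1+o(1)}{\Sigma_M}\Big),$$
where the quotient is read as zero if $f=0$. Sum over $(i,j)$, let $n\to\infty$, and then let $M\to\infty$. This gives $\mathbb E\mathcal L\ge R_{\rm shr}-o(r)$. ∎

## 5. Conclusions and discussions

The two errors compared in [1], the energy of the weak signals and the error of shrinkage, both turn out to be exact low-degree limits in our Gaussian model. For $w$ polynomially larger than $\sqrt n$, the first applies below $rw=n^{3/2}$, where ISSVD attains it. The second applies above that line.

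Several questions remain open. Our lower bounds use the tolerance (4), both to allow independent supports and to merge nearly equal singular values. Exact orthogonality or exactly prescribed distinct singular values might enlarge the tractable region. We have not determined the optimal rate of the $o(r)$ term, or the sharp signal threshold for heteroskedastic noise. Finally, the semidefinite program is large, and a faster method would be needed in practice.

## Appendix

### A. Proof of Lemma 6

We apply Cauchy–Schwarz and then regroup the indices, a device used for tensor PCA in [20]. Assume that $\|B\|=1$, and take $(\Gamma,t)$ feasible for $\|A\|_{(w)}$. Put $T=\operatorname{tr}\Gamma_{00}$ and $\Gamma'_{ij}=B\Gamma_{ij}B^{\mathrm T}$.

The block matrix $\Gamma'$ is positive semidefinite and has symmetric blocks. Moreover, $\Gamma'_{i0}=\Gamma'_{ii}\preceq\Gamma'_{00}$, $\operatorname{tr}\Gamma'_{00}\le T$ and $\sum_{i\ge1}\operatorname{tr}\Gamma'_{ii}\le wT$. With $M_i=g_ig_i^{\mathrm T}-\mathbb Eg_ig_i^{\mathrm T}$,
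$$\langle GB,A\rangle^2\le\Big(\sum_it_i\Big)\sum_ig_i^{\mathrm T}\Gamma'_{ii}g_i\le\Big(\sum_it_i\Big)\Big(CwT+\sum_i\langle M_i,\Gamma'_{i0}\rangle\Big).$$
Factor $\Gamma'_{ij}=R_iR_j^{\mathrm T}$. The last sum is then at most $\sqrt T\,\|\sum_iM_iR_i\|_F$.

Let $\mathcal B$ be the block matrix with blocks $\mathcal B_{ij}=M_jM_i$ for $i\ne j$ and zero diagonal blocks. The order of the factors matters. Because each $\Gamma'_{ij}$ is symmetric,
$$\Big\|\sum_iM_iR_i\Big\|_F^2=\sum_{i,j}\langle M_jM_i,\Gamma'_{ij}\rangle\le T\Big(\Big\|\sum_iM_i^2\Big\|+w\|\mathcal B\|\Big).$$
We may therefore take
$$n\xi^2=Cw+\Big(\Big\|\sum_iM_i^2\Big\|+w\|\mathcal B\|\Big)^{1/2}.$$
From $M_i^2\preceq2|g_i|^2g_ig_i^{\mathrm T}+CI$ we get $\|\sum_iM_i^2\|\le C\Lambda^2qn$. It remains to prove

$$\mathbb E\|\mathcal B\|^2\le C(n^2+nq^2\log n\;\mathbb E\Lambda^3).\tag{11}$$

We use the following inequality from [21]. For independent positive semidefinite matrices $T_j$ of dimension $n^{O(1)}$,

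$$\mathbb E\Big\|\sum_jT_j\Big\|\le2\Big\|\sum_j\mathbb ET_j\Big\|+C\log n\;\mathbb E\max_j\|T_j\|.\tag{12}$$

The matrix $\mathcal B$ is four times the average of its restrictions to $I\times I^c$, over all $I\subset\{1,\dots,p\}$. So fix $I$ and condition on $(g_i)_{i\in I}$. The block columns $C_j=(M_jM_i)_{i\in I}$, $j\notin I$, are then independent.

For $y=(y_i)_{i\in I}$, coordinate $b$ of $C_j^{\mathrm T}y$ is $\langle M_j,\sum_iM_ie_by_i^{\mathrm T}\rangle$. The variance assumption gives
$$\mathbb E_{g_j}|C_j^{\mathrm T}y|^2\le C\sum_{i,i'\in I}\langle M_i,M_{i'}\rangle\langle y_i,y_{i'}\rangle\le C\|\mathcal G\|\,|y|^2,$$
where $\mathcal G$ is the Gram matrix of $(M_i)_{i\in I}$. Applying (12) to $\mathrm{vec}(M_i)\mathrm{vec}(M_i)^{\mathrm T}$ gives $\mathbb E\|\mathcal G\|\le C(n+q^2\log n\;\mathbb E\Lambda^2)$.

Finally, $M_ig_j=\langle g_i,g_j\rangle g_i-(\mathbb Eg_ig_i^{\mathrm T})g_j$, so
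$$\|C_j\|^2=\Big\|\sum_{i\in I}M_iM_j^2M_i\Big\|\le2|g_j|^2\Big\|\sum_{i\in I}M_ig_jg_j^{\mathrm T}M_i\Big\|+C\Big\|\sum_iM_i^2\Big\|\le C\Lambda^3q^2n.$$
Applying (12) to $C_jC_j^{\mathrm T}$ proves (11). ∎

### B. Proof of Lemma 9

Let $Q$ be an independent Haar matrix in $O(m)$, with columns $q_b$, and put $y_v=Qx_v$. Both expectations in Lemma 9 are unchanged when $x$ is replaced by $y$. As in [15], we bound a correlation through cumulants. The random rotation makes the higher cumulants small.

**Step 1: cumulants of $Q$.** We use the Schwinger–Dyson method; compare [22]. Write
$$\Psi(M)=\log\mathbb Ee^{\langle M,Q\rangle}=\sum_{l\ge1}\Psi_l,$$
where $\Psi_l$ has degree $l$ in $W=MM^{\mathrm T}$. By invariance, $\Psi_l$ is a linear combination of products of traces of powers of $W$. This representation is unique for $l\le m$. Let $f_l$ be the sum of the absolute values of its coefficients.

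Since $QQ^{\mathrm T}=I$,
$$\sum_{j,k,b}W_{jk}\big(\partial_{jb}\partial_{kb}\Psi+\partial_{jb}\Psi\,\partial_{kb}\Psi\big)=\operatorname{tr}W.$$
Consider a product of traces of degree $l$. When both derivatives fall on the same factor $W$, the second-order operator multiplies the product by $2ml$. The other choices give $4l(l-1)$ products of degree $l$, each with coefficient one. The quadratic term sends two products of degrees $l_1,l_2$ to a sum of $4l_1l_2$ products.

Hence $f_1=1/(2m)$, and for $2\le l\le m/4$,
$$lf_l\le\frac4m\sum_{l_1+l_2=l}(l_1f_{l_1})(l_2f_{l_2}).$$
The Catalan recursion gives $f_l\le8^lm^{1-2l}$.

By polarization, the joint cumulant of $2l$ linear forms $\langle t_s,q_{b_s}\rangle$ is a linear combination of terms

$$\prod_{\{s,s'\}\in\pi}\langle t_s,t_{s'}\rangle\prod_{\{s,s'\}\in\pi'}\mathbf 1\{b_s=b_{s'}\},\tag{13}$$

where $\pi$ and $\pi'$ are pairings. The total absolute weight is at most $(2l)!\,8^lm^{1-2l}$. Odd cumulants vanish. We only need $l\le\Delta+1$, which is below $m/4$ because $m\ge\sqrt n$.

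**Step 2: cumulants of $y$.** The cumulant generating function of $\mu$ is
$$\log\Big(1+\rho\Big(\frac{\sinh z}z-1\Big)\Big)=\frac{s^2}2+\sum_{k\ge2}\phi_ks^{2k},\qquad z=s\sqrt{3/\rho}.$$
It is bounded by $2\rho$ on the complex disc $|s|\le\sqrt\rho$, so $|\phi_k|\le2\rho^{1-k}$. The cumulant generating function of $y$ is $\frac12\sum_v|t_v|^2+K(t)$, where
$$K(t)=\log\mathbb E_Q\exp\sum_{v,b}\sum_{k\ge2}\phi_k\langle t_v,q_b\rangle^{2k}.$$

For a multigraph $H$, with loops allowed, put $t^H=\prod_{vv'\in H}\langle t_v,t_{v'}\rangle$. We claim that, up to degree $2\Delta+2$, we can write $K=\sum_HK_Ht^H$, where every vertex of $H$ has degree at least four and

$$|K_H|\le L^{CL}m^{1-L}\rho^{\nu-L}.\tag{14}$$

Here $L\ge2$ and $\nu$ are the numbers of edges and vertices of $H$.

To see this, expand $K$ into joint cumulants of $J$ powers $\langle t_{v_s},q_{b_s}\rangle^{2k_s}$ with $\sum_sk_s=L$. The Leonov–Shiryaev formula [23] expresses each of them as a sum of products of cumulants of linear forms. The sum runs over those partitions of the $2L$ linear factors that connect the $J$ powers.

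Fix such a partition, with $e_1$ blocks, and insert (13). The total weight is at most $L^{CL}m^{e_1-2L}$. Summing over $b_1,\dots,b_J$ gives a factor $m^{e_2}$, where $e_2$ is the number of components into which $\pi'$ joins the powers.

Form a bipartite graph on the blocks and these components, with one edge for each pair of $\pi'$. It is connected and has $L$ edges, so $e_1+e_2\le L+1$. The power of $m$ is therefore at most $1-L$.

The pairing $\pi$ determines $H$. Its degrees are at least four because $k_s\ge2$. Since $J\ge\nu$, we have $\prod_s|\phi_{k_s}|\le2^L\rho^{\nu-L}$. For a given $H$ there are at most $L^{CL}$ choices of the remaining data, which proves (14).

For a formal combination $P=\sum_HP_Ht^H$ of graphs with $L$ edges, define $[P]^2=m^L\sum_HP_H^2$. At most $L^{CL}n^{\nu-j}$ graphs with $L$ edges and $\nu$ vertices contain $j$ prescribed vertices. Moreover, $\nu\le L/2$ and $\rho^2m\ge\Omega$, so
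$$n^\nu m^{-L}\rho^{2\nu-2L}=\Omega^{-\nu}(\rho^2m)^{2\nu-L}\le\Omega^{-L/2}.$$
Summing over the graphs with $L$ edges that contain $j\in\{1,2\}$ prescribed vertices, we obtain

$$m^L\sum_HK_H^2\le L^{CL}m^2n^{-j}\Omega^{-L/2}.\tag{15}$$

**Step 3: the error in integration by parts.** For every polynomial $F$,
$$\mathbb E[F\langle y_u,y_v\rangle]-\mathbb E\langle y_u,\nabla_vF\rangle=\mathbb E[\mathcal R(\partial)F],$$
where
$$\mathcal R(t)=\langle t_u,\nabla_vK\rangle+\langle\nabla_uK,\nabla_vK\rangle+\langle\nabla_u,\nabla_v\rangle K.$$
This identity is immediate for $F=e^{\langle t,y\rangle}$, and it follows for polynomials by comparing coefficients.

The three terms act on graphs as follows.

- The first moves one end of an edge from $v$ to $u$.
- The second takes the union of two graphs and replaces an edge $uu'$ of one and an edge $vv'$ of the other by $u'v'$.
- The third acts on a graph containing both $u$ and $v$. It either makes the same replacement, or deletes an edge $uv$ and multiplies by $m$.

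Every resulting graph has $L\ge2$ edges and arises in at most $L^{CL}$ ways. By (15), the part $\mathcal R_L$ with $L\le\Delta$ edges satisfies

$$[\mathcal R_L]^2\le L^{CL}\Big(\frac{m^2}n+\frac{m^3}{n^2}+\frac{m^3}{n^2}\Big)\Omega^{-L/2}\le3L^{CL}m\,\Omega^{-L/2}.\tag{16}$$

The parts with $L>\Delta$ annihilate the polynomial $F$ of Lemma 9.

Expand $\mathcal R_L=\sum_{|\alpha|=2L}r_\alpha t^\alpha$ in monomials. Each $t^H$ is a sum of $m^L$ monomials, none repeated more than $L!$ times. Each monomial occurs for at most $(2L)!$ graphs. Hence

$$\sum_\alpha r_\alpha^2\le L^{CL}[\mathcal R_L]^2.\tag{17}$$

Since $\mathcal R_L(\partial)F$ is rotation invariant, its expectation can now be computed with $x$ in place of $y$.

**Step 4: derivatives of $F$.** Let $\varphi$ be a polynomial in one variable of degree at most $2\Delta$, and put $\psi(s)=\varphi(s/\sqrt\rho)-\varphi(0)$. With $\|\psi\|_2$ taken under the uniform law on $[-\sqrt3,\sqrt3]$, we have $\operatorname{Var}_\mu\varphi\ge\rho(1-\rho)\|\psi\|_2^2$. The Legendre bound and Markov's inequality for derivatives of polynomials give, for $k\ge1$,
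$$|\mathbb E_\mu\varphi^{(k)}|\le\rho^{k/2}(2\Delta)^{2k}(2\Delta+1)\|\psi\|_2\le(2\Delta)^{Ck}\sqrt{\operatorname{Var}_\mu\varphi}.$$
So there is a centered $\zeta_k\in L^2(\mu)$, of norm at most $(2\Delta)^{Ck}$, with $\mathbb E_\mu\varphi^{(k)}=\mathbb E_\mu[\zeta_k\varphi]$ for all such $\varphi$.

Put $\zeta_0=1$ and $\zeta_\alpha=\prod_{v,b}\zeta_{\alpha_{vb}}(x_{vb})$. By independence, $\mathbb E\partial^\alpha F=\mathbb E[\zeta_\alpha F]$. Two variables $\zeta_\alpha$ are orthogonal when their multi-indices have different supports, and at most $4^L$ multi-indices of size $2L$ share a support. Therefore

$$\sum_{|\alpha|=2L}(\mathbb E\partial^\alpha F)^2\le(2\Delta)^{CL}\|F\|_2^2.\tag{18}$$

Combining (16), (17) and (18) by Cauchy–Schwarz, we find
$$|\mathbb E[\mathcal R(\partial)F]|\le\sqrt m\,\|F\|_2\sum_{L=2}^\Delta\big((2\Delta)^C\Omega^{-1/4}\big)^L.$$
Since $\Omega\ge n^\epsilon$, the sum is at most $n^{-\epsilon/4}$ when $\delta$ is small enough and $n$ is large. ∎
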